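\documentclass[onecolumn,10pt]{article}
\usepackage[margin=2.54cm,a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\ketbra}[1]{\ket{#1}\bra{#1}}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\id}{\mathbf 1}
\newcommand{\cE}{\mathcal E}
\newcommand{\cI}{\mathcal I}
\newtheorem{prop}{Proposition}

\title{\large\bf A tangent-line proof of the R\'enyi bounds on measurement
and entanglement recovery}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give an elementary proof of Renes's Fano-type inequalities
[arXiv:1707.01114], which bound the sandwiched R\'enyi divergence from below
in terms of a guessing probability or an entanglement fidelity. The proof
covers all states of finite-dimensional systems and all orders
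$\alpha\in[\frac12,\infty]$. It does not assume the data processing
inequality. Instead it uses the fact that the matrix function
$M\mapsto M^{1/\alpha}$ lies on one side of its tangent, which we also prove.
\end{abstract}

\section{Introduction}

If one system can be used to guess the value of another, or to recover
entanglement with it, then their joint state must be far from any product
state in which the latter system is completely mixed. Sason and
Verd\'u~\cite{SV} quantified this for classical variables using R\'enyi
divergences, and Renes~\cite{Renes} did so for quantum systems. His
inequalities lead to tight bounds on the pretty good measurement and to tight
uncertainty and monogamy relations.

The derivation in \cite{Renes} identifies a suitable two-outcome measurement
and then quotes the data processing inequality for the sandwiched divergence,
where all of the difficulty lies. Frank and Lieb~\cite{FL} prove that
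inequality from a variational formula, concavity theorems of Lieb--Ando type,
and unitary averaging; a recent formalization follows a variant of this
route~\cite{Lean}. For $\alpha>1$ one can instead use complex
interpolation~\cite{Beigi} or pinching on many copies~\cite{MO}.
Wilde~\cite{Wilde} treats all orders $\alpha\geq\frac12$ by writing the
divergence as an optimization involving the relative modular operator and
applying the operator Jensen inequality to a dilation of the Petz recovery
map. Closest to our purpose is the proof for measurements by Berta, Fawzi, and
Tomamichel~\cite[Theorems 4 and 6]{BFT}. They reduce to projective
measurements by the operator Jensen inequality, and then compare two
variational formulas using the Araki--Lieb--Thirring inequality.

Here we show that, in finite dimensions, it is enough to know the concavity or
convexity of matrix powers, which the operator Jensen steps in
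\cite{Wilde,BFT} already presuppose. We write down the tangent inequality for
$M\mapsto M^{1/\alpha}$, take its trace against a measurement operator, and
choose one scalar. No variational formula for the divergence, dilation,
interpolation, or trace inequality of H\"older or Araki--Lieb--Thirring type
is needed, and one computation serves for orders on both sides of $1$.

The bounds themselves and the choice of two-outcome measurement are due to
Renes. The device of comparing a homogeneous concave function with its
derivative is familiar from the work of Lieb~\cite{Lieb} (see also
\cite{Hansen}), where it is applied to much deeper concavity theorems. Our
contribution is the operator inequality \eqref{eq:key} below and its use to
bound each measurement outcome separately. We are not aware of an earlier
appearance of this argument.

\section{Setup}

\subsection{R\'enyi divergences}

All systems are finite-dimensional. For $\alpha\in[\frac12,1)\cup(1,\infty)$,
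the sandwiched R\'enyi divergence~\cite{MDSFT,WWY} of states $\rho$ and
$\sigma$ is
\begin{align}
\label{eq:def}
D_\alpha(\rho,\sigma):=\frac1{\alpha-1}\log\tr[W]\,,\qquad
W:=\left(\sigma^{\frac{1-\alpha}{2\alpha}}\rho\,
\sigma^{\frac{1-\alpha}{2\alpha}}\right)^{\alpha}.
\end{align}
For $\alpha>1$, powers of $\sigma$ are taken on its support, and
$D_\alpha=\infty$ if this does not contain the support of $\rho$. The binary
divergence is the special case of the distributions $(p,1-p)$ and $(q,1-q)$,
\begin{align}
d_\alpha(p,q):=\frac1{\alpha-1}
\log\left(p^\alpha q^{1-\alpha}+(1-p)^\alpha(1-q)^{1-\alpha}\right),
\end{align}
where an outcome having probability zero under both distributions is omitted.
The orders $1$ and $\infty$ are defined as limits in $\alpha$.

\subsection{Guessing probabilities and entanglement recovery}

Let $\rho_{XB}=\sum_x p_x\ketbra x\otimes\varphi_x$ be a classical-quantum
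state. A POVM $\{\Lambda_x\}$ on $B$ identifies $X$ with probability
$P(X|B)_{\rho,\Lambda}=\sum_xp_x\tr[\Lambda_x\varphi_x]$. For a bipartite
state $\rho_{AB}$, a channel $\cE$ from $B$ to $A'\simeq A$ recovers
entanglement with fidelity
$R(A|B)_{\rho,\cE}=\tr[\Phi_{AA'}(\cI\otimes\cE)(\rho_{AB})]$, where
$\Phi_{AA'}$ projects onto $|A|^{-1/2}\sum_x\ket x\ket x$. We write
$P_{\rm opt}$ and $R_{\rm opt}$ for the maxima over $\Lambda$ and $\cE$, and
$\pi$ for the completely mixed state.

As observed in \cite{Renes}, each quantity is the probability of passing a
test, that is, an operator $0\leq T\leq\id$. For guessing take
$T=\sum_x\ketbra x\otimes\Lambda_x$. Then, for every state $\sigma_B$,
\begin{align}
\label{eq:testc}
\tr[T\rho_{XB}]=P(X|B)_{\rho,\Lambda}\,,\qquad
\tr[T(\pi_X\otimes\sigma_B)]
=\frac1{|X|}\sum_x\tr[\Lambda_x\sigma_B]=\frac1{|X|}\,.
\end{align}
For recovery take $T=(\cI\otimes\cE^\dagger)(\Phi_{AA'})$, which is a test
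because the adjoint $\cE^\dagger$ is completely positive and unital. Then
\begin{align}
\label{eq:testq}
\tr[T\rho_{AB}]=R(A|B)_{\rho,\cE}\,,\qquad
\tr[T(\pi_A\otimes\sigma_B)]
=\tr[\Phi_{AA'}(\pi_A\otimes\cE(\sigma_B))]=\frac1{|A|^2}\,.
\end{align}

\subsection{Matrix powers}

We need two textbook facts~\cite[Chapter V]{Bhatia}, whose proofs we include.

The first is that, on positive definite matrices, $M\mapsto M^\theta$ is
concave in the operator order for $0<\theta<1$ and convex for $1<\theta\leq2$.
The inverse is convex, since
$\bra vM^{-1}\ket v=\max_u\,(2\operatorname{Re}\langle u|v\rangle-\bra uM\ket u)$
is a maximum of affine functions of $M$. Rescaling $s$ on each eigenspace of
$M$ shows that, up to a positive factor depending only on $\theta$, the power
$M^\theta$ equals
\begin{align*}
\int_0^\infty\!\Big(\id-\frac s{M+s}\Big)s^{\theta-1}\,ds
\quad(0<\theta<1)\,,\qquad
\int_0^\infty\!\Big(\frac Ms-\id+\frac s{M+s}\Big)s^{\theta-1}\,ds
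\quad(1<\theta<2)\,.
\end{align*}
The first integrand is concave in $M$ and the second is convex. The case
$\theta=2$ follows by continuity.

The second fact is that, for an invertible state $\sigma$, the derivative
$L(H):=\frac d{dt}(\sigma+tH)^\theta\big|_{t=0}$ is linear in the Hermitian
matrix $H$ and satisfies
\begin{align}
\label{eq:trace}
\tr[\sigma^{1-\theta}L(H)]=\theta\tr[H]\,.
\end{align}
Indeed, since $\|\sigma-\id\|<1$, we may differentiate
$(\sigma+tH)^\theta=\sum_n\binom\theta n(\sigma-\id+tH)^n$ term by term. By
cyclicity of the trace, the left side of \eqref{eq:trace} is then
$\sum_{n\geq1}n\binom\theta n\tr[\sigma^{1-\theta}(\sigma-\id)^{n-1}H]
=\theta\tr[\sigma^{1-\theta}\sigma^{\theta-1}H]$.

A concave function lies below its tangent, and clearly
$L(\sigma)=\theta\sigma^\theta$. So for $0<\theta<1$ and all $M>0$,
\begin{align}
\label{eq:tangent}
M^\theta\leq\sigma^\theta+L(M-\sigma)=(1-\theta)\sigma^\theta+L(M)\,.
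\end{align}
For $1<\theta\leq2$ the inequality is reversed.

\section{Bounds}

Let $\rho$ and $\sigma$ be invertible states, let $1<\alpha<\infty$, and put
$\theta=1/\alpha$. With $W$ as in \eqref{eq:def}, we have
$\rho=\sigma^{\frac{1-\theta}2}W^\theta\sigma^{\frac{1-\theta}2}$. Define
\begin{align}
\omega:=\tfrac1\theta\,\sigma^{\frac{1-\theta}2}L(W)\,
\sigma^{\frac{1-\theta}2}\,,
\end{align}
so that $\tr[\omega]=\tr[W]$ by \eqref{eq:trace}. Setting $M=cW$ in
\eqref{eq:tangent} and multiplying on the left and right by
$\sigma^{\frac{1-\theta}2}$ gives
\begin{align}
\label{eq:key}
c^\theta\rho\leq(1-\theta)\,\sigma+\theta c\,\omega
\qquad\text{for all }c>0\,.
\end{align}
Now take the trace against any nonzero $T\geq0$, write $p=\tr[T\rho]$ and
$q=\tr[T\sigma]$, and choose $c=(q/p)^\alpha$. The result is
$q\leq(1-\theta)q+\theta c\tr[T\omega]$. This says $q/c\leq\tr[T\omega]$, or
\begin{align}
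\label{eq:outcome}
p^\alpha q^{1-\alpha}\leq\tr[T\omega]\,.
\end{align}
If $T$ is a test, we add \eqref{eq:outcome} for $T$ and for $\id-T$, omitting
either operator if it is zero, to obtain
\begin{align}
\label{eq:sum}
p^\alpha q^{1-\alpha}+(1-p)^\alpha(1-q)^{1-\alpha}\leq\tr[\omega]=\tr[W]\,.
\end{align}
For $\frac12\leq\alpha<1$ we have $1<\theta\leq2$, so the same steps give
\eqref{eq:key}--\eqref{eq:sum} with the inequalities reversed. Since
$\alpha-1$ also changes sign, in both cases
\begin{align}
\label{eq:test}
D_\alpha(\rho,\sigma)\geq d_\alpha(\tr[T\rho],\tr[T\sigma])\,.
\end{align}

The remaining cases follow by continuity. For $\alpha<1$, both ends of
\eqref{eq:sum} are continuous in $(\rho,\sigma)$, so invertibility can be
dropped. For $\alpha>1$, either $D_\alpha(\rho,\sigma)=\infty$, or we may
compress $\rho$, $\sigma$, and $T$ to the support of $\sigma$ without changing
$p$, $q$, or $\tr[W]$. There $\sigma$ is invertible and both ends of
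\eqref{eq:sum} are continuous in $\rho$. Thus \eqref{eq:test} holds for all
states, and the limits $\alpha\downarrow1$ and $\alpha\to\infty$ give the last
two orders. Inserting the tests \eqref{eq:testc} and \eqref{eq:testq}
completes the proof of the main result of \cite{Renes}.

\begin{prop}[Renes]
\label{prop:main}
Let all systems be finite-dimensional, let $\alpha\in[\frac12,\infty]$, and
let $\sigma_B$ be a state. Every classical-quantum state $\rho_{XB}$ and POVM
$\{\Lambda_x\}$ on $B$ satisfy
\begin{align}
D_\alpha(\rho_{XB},\pi_X\otimes\sigma_B)
\geq d_\alpha\big(P(X|B)_{\rho,\Lambda},\tfrac1{|X|}\big)\,.
\end{align}
Every state $\rho_{AB}$ and channel $\cE$ from $B$ to $A'\simeq A$ satisfy
\begin{align}
D_\alpha(\rho_{AB},\pi_A\otimes\sigma_B)
\geq d_\alpha\big(R(A|B)_{\rho,\cE},\tfrac1{|A|^2}\big)\,.
\end{align}
\end{prop}

We briefly recall how the applications in \cite{Renes} follow, assuming
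$|X|,|A|\geq2$. The results quoted for this purpose play no part in the proof
above.

\subsection{Pretty good measurement and entanglement recovery}

At $\alpha=2$ and $\sigma_B=\rho_B$, the two divergences in
Proposition~\ref{prop:main} equal $\log(|X|P_{\rm pg})$ and
$\log(|A|^2R_{\rm pg})$. Here $P_{\rm pg}$ is the success probability of the
pretty good measurement~\cite{Buhrman} and $R_{\rm pg}$ is the fidelity of the
pretty good recovery map~\cite{BCW}. With optimal $\Lambda$ and $\cE$, the
proposition reads
\begin{align}
P_{\rm pg}\geq P_{\rm opt}^2+\frac{(1-P_{\rm opt})^2}{|X|-1}\,,\qquad
R_{\rm pg}\geq R_{\rm opt}^2+\frac{(1-R_{\rm opt})^2}{|A|^2-1}\,.
\end{align}

\subsection{Uncertainty and monogamy relations}

At $\alpha=\frac12$, $\tr[W]$ is the fidelity
$F(\rho,\sigma)=\|\sqrt\rho\sqrt\sigma\|_1$, which the proposition therefore
bounds from above. Lower bounds are available for any state $\rho_{ABC}$. If
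$X$ and $Z$ are the outcomes of measuring $A$ in one or the other of two
mutually unbiased bases, then
$\max_\sigma F(\rho_{XB},\pi_X\otimes\sigma_B)^2\geq P_{\rm opt}(Z|C)$
by~\cite{TR}. Likewise
$\max_\sigma F(\rho_{AB},\pi_A\otimes\sigma_B)^2\geq R_{\rm opt}(A|C)$, since
equality holds for pure states~\cite{KRS} and a purifying system can be
adjoined to $C$. Hence
\begin{align}
mz\leq\left(\sqrt x+\sqrt{(m-1)(1-x)}\right)^2
\end{align}
holds both for $(x,z,m)=(P_{\rm opt}(X|B),P_{\rm opt}(Z|C),|A|)$ and for
$(x,z,m)=(R_{\rm opt}(A|B),R_{\rm opt}(A|C),|A|^2)$.

\section{Discussion and open problems}

The proof works because the operator $\omega$ does not depend on the test. It
bounds the contribution of every possible outcome through \eqref{eq:outcome},
and its trace is exactly the quantity in the definition of $D_\alpha$. In this
respect it resembles the dual operator that certifies optimality in state
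discrimination~\cite{YKL}. Writing $\rho$ in terms of $W$ is standard in the
$L_p$-space treatment of the divergence~\cite{Jencova}, and $\omega$ comes
from linearizing that expression at $W=\sigma$.

The restriction $\alpha\geq\frac12$ enters only as the condition $\theta\leq2$
for convexity of $M^\theta$. At the endpoint $\alpha=\frac12$, the reversed
form of \eqref{eq:key} is just
$\sigma^{-1/2}(cW-\sigma)^2\sigma^{-1/2}\geq0$. The argument can therefore be
seen as an extension to other orders of the Cauchy--Schwarz proof that
measurement cannot decrease the fidelity~\cite{FC}.

Summing \eqref{eq:outcome} over the elements of any finite POVM proves data
processing for that measurement as well. We have not reproved data processing
for channels with quantum output, which Proposition~\ref{prop:main} does not
require. We leave open whether a version of \eqref{eq:key} with an operator in
place of the scalar $c$ would give the general case as directly.

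\end{document}
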